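# Fast Rates over Arbitrary Reference Sets: Exp-concavity and Topological Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study proper learning with a bounded continuous loss over a compact reference set that has no linear structure. Under a weak midpoint condition, we prove that exp-concave losses admit the excess risk bound
$$
O\left(\frac{d+\log(1/\delta)}{n}\right)
$$
with probability $1-\delta$, where $n$ is the sample size and $d$ is the *topological* dimension of the reference set. No covering number, Lipschitz constant or curvature enters the bound. We then determine all fast rates of proper learning for identifiable problems of finite dimension. Either the minimax excess risk is at least of order $n^{-1/2}$, or the midpoint condition holds and the rate is given by an explicit modulus. In particular, the rate $1/n$ is attainable if and only if the loss is exp-concave in an intrinsic sense. The proof applies Brouwer's theorem to an empirical risk with randomly clipped losses.

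## 1. Problem statement

Let $\mathcal W$ be a compact metric space and $\mathsf Z$ a standard Borel space. Let $f:\mathcal W\times\mathsf Z\to[0,B]$ be continuous in its first argument and measurable in the second. A learner observes independent $Z_1,\dots,Z_n$ with an unknown distribution $P$ and wants to minimize
$$
F(w)=Pf(w,Z),\qquad w\in\mathcal W .
$$
We write $w^*$ for a minimizer of $F$ and $\mathcal E(w)=F(w)-F(w^*)$ for the excess risk. An estimator, possibly randomized, is *proper* if it takes values in $\mathcal W$. The minimax excess risks in expectation and in deviation are
$$
\mathcal R_n=\inf_{\widetilde w}\sup_P\mathbb E\,\mathcal E(\widetilde w),
\qquad
\mathcal R_n(\delta)=\inf_{\widetilde w}\,\inf\Big\{r:\ \sup_P\mathbb P\big(\mathcal E(\widetilde w)>r\big)\le\delta\Big\},
$$
where $\widetilde w$ ranges over proper estimators and $P$ over all distributions on $\mathsf Z$.

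Throughout, $d\ge1$ is an integer bounding the *covering dimension* of $\mathcal W$. This means that every finite open cover has a finite open refinement in which no point belongs to more than $d+1$ sets. Compact subsets of $\mathbb R^d$, of $d$-dimensional manifolds and of finite $d$-dimensional polyhedral complexes have this property. It is invariant under homeomorphisms and gives no control of covering numbers.

For convex $\mathcal W\subset\mathbb R^d$ and a subclass of exp-concave losses, Puchkin and Zhivotovskiy (2023) proved that empirical risk minimization (ERM) has excess risk $O((d+\log(1/\delta))/n)$. They proposed to study how the geometry of a non-convex class affects proper and improper learners. We take up the proper case. Which problems $(\mathcal W,f)$ admit rates faster than $n^{-1/2}$, and what are these rates?

**Contributions.** Theorem 3.4 shows that, under a midpoint condition, the covering dimension alone controls the excess risk, without logarithmic factors. For geodesically convex and exp-concave losses on Hadamard manifolds and tree spaces, this gives the Euclidean rates regardless of curvature and branching. Theorem 3.5 shows that, for identifiable problems, the midpoint condition is necessary for any rate faster than $n^{-1/2}$. It also gives the exact order of $\mathcal R_n$ in $n$ whenever the condition holds. Corollary 3.6 characterizes the rate $1/n$ by exp-concavity.

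**Notation.** We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $x_+=\max\{x,0\}$. The role of a local norm is played by the distribution-dependent distance
$$
D(w,v)=\Big(P\big(f(w,Z)-f(v,Z)\big)^2\Big)^{1/2}.
$$

**Structure of the paper.** Section 2 reviews earlier work. Section 3 states the results and gives examples. Section 4 constructs the estimator and proves Theorem 3.4. Its main ingredient, Lemma 4.1, is proved in Section 5. Section 6 contains the lower bounds. Auxiliary proofs are collected in the Appendix.

## 2. Related work

For exp-concave losses on convex subsets of $\mathbb R^d$, Koren and Levy (2015) and Gonen and Shalev-Shwartz (2018) obtained the rate $d/n$ in expectation, for smooth losses and for generalized linear models respectively. Mehta (2017) proved deviation bounds of orders $(d\log n+\log(1/\delta))/n$ and $d\log(1/\delta)/n$. Puchkin and Zhivotovskiy (2023) reached the optimal order for losses that are strongly convex and Lipschitz in a common data-dependent seminorm. Their proof covers the balls of this seminorm by a volume argument. For strongly convex Lipschitz losses in a Hilbert space, stability yields dimension-free bounds (Klochkov and Zhivotovskiy, 2021; Nguyen-Cung and Nguyen, 2026). For bounded convex losses without a Lipschitz condition, ERM can fail already in the plane (Feldman, 2016).

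Outside linear spaces, Brunel (2023) established consistency and asymptotic normality of geodesically convex M-estimators. Finite-sample bounds usually rely on metric entropy (Schötz, 2019; Ahidar-Coutrix et al., 2020) or on the strong convexity available for barycenters (Le Gouic et al., 2023). For first-order optimization, a dependence on curvature is unavoidable (Criscitiello and Boumal, 2023). We know of no earlier excess risk bound in terms of covering dimension alone. Fixed point theorems have been used for impossibility results on replicability (Chase et al., 2023). Areces et al. (2026a,b) use dimension theory and random tilts to find stationary points of convex problems in $\mathbb R^d$.

The role of convexity in fast rates was identified for the squared loss by Lee et al. (1998). Non-unique minimizers are a known obstruction (Mendelson, 2008; Mehta and Williamson, 2014). Van Erven et al. (2015) related the Bernstein condition to Vovk's (1998) mixability and derived fast rates under entropy assumptions. Proposition 3.3 below is a version of their equivalences. Our lower bound uses the curvature of the optimal risk as a function of $P$, as do Audibert (2009) and van Erven et al. (2012). The idea that a two-point modulus may determine a minimax rate is due to Donoho and Liu (1991). The main new step here is the matching upper bound.

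That bound draws on three earlier ideas.

- A regression quantile generically interpolates at most $d$ observations (Koenker and Bassett, 1978). Counts of this kind give leave-one-out guarantees in scenario optimization (Calafiore and Campi, 2005) and conformal prediction (Gibbs et al., 2025). We create such interpolation artificially and bound the count topologically.
- We pass from leave-one-out to deviation bounds by the reverse martingale method of Aden-Ali et al. (2023). A quadratic offset absorbs the variance, as in van der Hoeven et al. (2023).
- We restart on blocks of doubling size, as in Hazan and Kale (2014).

## 3. Main results and examples

The following condition replaces convexity of both the reference set and the loss.

**Assumption 3.1.** *There is a continuous $\rho:\mathcal W\to\mathbb R$ such that, for any distinct $v,v'\in\mathcal W$, some $\bar v\in\mathcal W$ satisfies*
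$$
f(\bar v,z)\le\frac{f(v,z)+f(v',z)}2\quad\text{for all }z\in\mathsf Z \tag{1}
$$
*and $\rho(\bar v)<(\rho(v)+\rho(v'))/2$.*

Inequality (1) is the midpoint form of Fan's (1953) convexity. The point $\bar v$ need not be unique or depend continuously on $v,v'$. For a convex loss on a convex subset of $\mathbb R^d$, take $\bar v=(v+v')/2$ and $\rho(w)=\|w\|^2$.

Call the problem *identifiable* if distinct points $w$ give distinct functions $f(w,\cdot)$. This can always be arranged by replacing $\mathcal W$ with the loss class, equipped with the topology of pointwise convergence. The number $d$ then refers to that class.

**Proposition 3.2.** *An identifiable problem satisfies Assumption 3.1 in each of the following cases:*

*(a) any $v,v'\in\mathcal W$ admit a point $\bar v$ satisfying (1);*

*(b) for every finitely supported $P$, any two minimizers $v,v'$ of $F$ satisfy $D(v,v')=0$.*

Exp-concavity also makes sense without a linear structure. For $\alpha>0$, call the problem *$\alpha$-exp-concave* if any $v,v'\in\mathcal W$ admit $\bar v\in\mathcal W$ with
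$$
e^{-\alpha f(\bar v,z)}\ge\frac{e^{-\alpha f(v,z)}+e^{-\alpha f(v',z)}}2\quad\text{for all }z\in\mathsf Z. \tag{2}
$$
This is mixability within $\mathcal W$. It follows from ordinary or geodesic exp-concavity, and it implies (1).

To describe intermediate rates, define
$$
\beta(K)=\sup_{P,\,w^*,\,w}\left\{\frac{D(w,w^*)^2}{K}-\mathcal E(w)\right\},
\qquad
\Psi(x)=\inf_{K\ge B}\{\beta(K)+Kx\}.
$$
The supremum is over all distributions, all of their risk minimizers and all $w\in\mathcal W$. Thus $\beta(K)$ measures the failure of the Bernstein condition with constant $K$. The function $\beta$ is non-increasing and $0\le\beta(K)\le B^2/K$. Hence $\Psi$ is non-decreasing, $\Psi(x)\ge Bx$, $\Psi(tx)\le t\Psi(x)$ for $t\ge1$, and $\Psi(x)\le2B\sqrt x$ for $x\le1$.

**Proposition 3.3.** *If the problem is $\alpha$-exp-concave, then $\beta(4/\alpha+2B)=0$. If $\beta(K)=0$ for some $K\ge B$, then the problem is $(1/K)$-exp-concave.*

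Both propositions are proved in the Appendix. Our main upper bound is the following.

**Theorem 3.4.** *Let $\mathcal W$ have covering dimension at most $d$, and let Assumption 3.1 hold. For every $K\ge B$ there is a deterministic proper estimator $\widetilde w$ with the following property. Suppose that $P$, one of its risk minimizers $w^*$ and a number $\beta\ge0$ satisfy*
$$
D(w,w^*)^2\le K\big(\mathcal E(w)+\beta\big)\quad\text{for all }w\in\mathcal W. \tag{3}
$$
*Then, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\mathcal E(\widetilde w)\lesssim\beta+\frac{K\big(d+\log(1/\delta)\big)}{n}.
$$

The estimator does not use $d$, $\beta$ or $\delta$. The next theorem shows that it accounts for every fast rate.

**Theorem 3.5.** *Consider an identifiable problem whose reference set has covering dimension at most $d$.*

*(i) If Assumption 3.1 fails, then $\liminf_{n\to\infty}\sqrt n\,\mathcal R_n>0$.*

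*(ii) If Assumption 3.1 holds, then for all $n\ge1$ and $\delta\in(0,1/8]$, with $x=\log(1/\delta)/n$,*
$$
\Psi(x)\ \lesssim\ \mathcal R_n(\delta)+Bx\ \lesssim\ \Psi\Big(x+\frac dn\Big),
\qquad
\Psi\Big(\frac1n\Big)\ \lesssim\ \mathcal R_n+\frac Bn\ \lesssim\ \Psi\Big(\frac dn\Big).
$$
*Moreover, either one point of $\mathcal W$ minimizes all the functions $f(\cdot,z)$, in which case $\mathcal R_n=0$, or $\mathcal R_n/\Psi(1/n)$ is bounded away from zero and infinity.*

When $\log(1/\delta)\ge d$, the two sides of the deviation bound agree up to a universal constant.

**Corollary 3.6 (The rate $1/n$ is equivalent to exp-concavity).** *For an identifiable problem of covering dimension at most $d$, the following are equivalent:*

*(a) $\liminf_{n\to\infty}n\,\mathcal R_n<\infty$;*

*(b) the problem is $\alpha$-exp-concave for some $\alpha>0$;*

*(c) there is $A<\infty$ such that, for every $n$, some proper estimator has excess risk at most $A(d+\log(1/\delta))/n$ with probability at least $1-\delta$, for all $P$ and $\delta$.*

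*Under (b) one can take $A\lesssim B+1/\alpha$.*

So a proper learner can attain the rate $1/n$ over a non-convex reference set only if the problem is exp-concave in the sense of (2).

**Example 3.7 (Spaces of non-positive curvature).** Let $\mathcal W$ be a compact geodesically convex subset of a CAT(0) space, such as a Hadamard manifold, and let each $f(\cdot,z)$ be geodesically convex. Assumption 3.1 holds with geodesic midpoints and $\rho(w)=\operatorname{dist}(w,o)^2$ for any fixed $o$. Condition (3) always holds with $\beta=B^2/K$. Optimizing over $K$ gives
$$
\mathcal R_n(\delta)\lesssim B\sqrt{\frac{d+\log(1/\delta)}n}.
$$
If $e^{-\alpha f(\cdot,z)}$ is geodesically concave, Proposition 3.3 gives
$$
\mathcal R_n(\delta)\lesssim\Big(B+\frac1\alpha\Big)\frac{d+\log(1/\delta)}n. \tag{4}
$$
Neither bound depends on the diameter or the curvature. In contrast, covering a ball of large radius $r$ in hyperbolic space of dimension $d\ge2$ by balls of radius $r/2$ requires $e^{\Omega(dr)}$ balls.

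**Example 3.8 (Trees and tree spaces).** In Example 3.7, let $\mathcal W$ have diameter at most one, let each observation specify a non-empty closed convex set $C_z\subset\mathcal W$, and put $f(w,z)=\operatorname{dist}(w,C_z)^2$. This loss need not be strongly convex. It is $\frac12$-exp-concave, since the distance to $C_z$ is convex and $e^{-x^2/2}$ is concave and decreasing on $[0,1]$.

On any compact metric tree, (4) gives the rate $(1+\log(1/\delta))/n$ with a universal constant, although a star with $M$ edges has local entropy at least $\log M$. The space of rooted phylogenetic trees with $m$ leaves (Billera et al., 2001) is glued from $(2m-3)!!$ orthants, and (4) applies to its compact convex subsets with $d=m-2$.

**Example 3.9 (Intermediate rates).** Let $\mathcal W=[-1,1]$, $\mathsf Z=\{-1,1\}$ and $f(w,z)=|w|^q+zw+1$ with $q>2$. Up to factors depending on $q$, we have $\mathcal E(w)\ge|w-w^*|^q$ and $D(w,w^*)\le|w-w^*|$. Both inequalities are tight for the uniform distribution. Hence $\beta(K)$ has order $K^{-q/(q-2)}$ and $\mathcal R_n$ has order $n^{-q/(2q-2)}$. Every exponent between $1/2$ and $1$ therefore occurs.

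**On the assumptions and the estimator.** Without Assumption 3.1, dimension says nothing. The class of all binary classifiers on $\mathbb N$ is a Cantor set, of dimension zero, and is not learnable. Inequality (1) without $\rho$ or identifiability is also insufficient, because a space-filling curve can parametrize a convex problem of any dimension by $[0,1]$.

Both ends of the expectation bound in Theorem 3.5 are attained. With squared loss, estimating a mean in the Euclidean unit ball has rate $1/n$. Regression over $[-1,1]^d$ with basis vectors as covariates has rate $d/n$ for $n\ge d$, by Assouad's lemma. In both problems $\Psi(x)$ has order $x$.

Finally, an arbitrary ERM cannot replace our estimator, as a variant of Feldman's (2016) example shows. On the unit disc, choose unit vectors $e_A$ indexed by $A\subset\{1,\dots,N\}$ and $\varepsilon\in(0,1)$ with $\langle e_A,e_{A'}\rangle\le1-\varepsilon$ for $A\ne A'$. The loss
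$$
f(w,z)=\max_{A\ni z}\ \varepsilon^{-2}\big(\langle e_A,w\rangle-1+\varepsilon\big)_+^2,\qquad z\in\{1,\dots,N\},
$$
is $\frac12$-exp-concave with values in $[0,1]$. If $P$ is uniform and $A$ is the set of unobserved points, then $e_A$ is an ERM with excess risk at least $1-n/N$.

## 4. Proof of Theorem 3.4

Shift $\rho$ and multiply it by a positive constant so that $0\le\rho\le B$. Assumption 3.1 has the following consequence.

> **(U)** If $\chi_1,\dots,\chi_k:\mathbb R\to\mathbb R$ are convex and non-decreasing, then $\rho(w)+\sum_i\chi_i(f(w,z_i))$ has exactly one minimizer on $\mathcal W$.

A minimizer exists by compactness. If there were two, their midpoint $\bar v$ would have a strictly smaller value.

Fix $R\ge4B$ and a center $w_0\in\mathcal W$. Given $z_1,\dots,z_k$, draw independent thresholds $c_1,\dots,c_k$ uniformly from $[-R,R]$. Let $\widehat w$ minimize the *randomly clipped empirical risk*
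$$
\Phi(w)=\rho(w)+\sum_{i=1}^k\big(f(w,z_i)-f(w_0,z_i)-c_i\big)_+ . \tag{5}
$$
For $|x|\le R$ we have $\mathbb E(x-c_i)_+=R/4+x/2+x^2/(4R)$. On average, therefore, (5) is a proximal step from $w_0$ in the empirical version of the distance $D$. The randomness of the thresholds is what makes this step stable.

Let $\pi(z_1,\dots,z_k)$ be the law of $\widehat w$ over the thresholds. For $k=0$ it is the point mass at the minimizer of $\rho$. This law is symmetric in $z_1,\dots,z_k$. By (U) and compactness, $\widehat w$ depends continuously on $w_0$, on the thresholds and on the functions $f(\cdot,z_i)\in C(\mathcal W)$. In particular, $\pi$ is measurable.

The main step is a leave-one-out inequality that holds for every sample. It is proved in Section 5.

**Lemma 4.1.** *Fix $z_1,\dots,z_k\in\mathsf Z$ and $v\in\mathcal W$. Let $\pi^{(i)}$ be the law $\pi$ computed without $z_i$, and put*
$$
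H_i=\int f(w,z_i)\,\pi^{(i)}(\mathrm dw)-f(v,z_i),\qquad g_i=f(w_0,z_i)-f(v,z_i).
$$
*Then*
$$
\sum_{i=1}^k\left(H_i+\frac{H_i^2-g_i^2}{2R}\right)\le5Rd .
$$

We also need a way to average inside $\mathcal W$.

**Lemma 4.2.** *There is a Borel map $\mathsf b$ from probability measures on $\mathcal W$ to $\mathcal W$ such that $f(\mathsf b(\pi),z)\le\int f(w,z)\,\pi(\mathrm dw)$ for all $\pi$ and $z$.*

For a block of $m\ge1$ observations, put $N=\lceil m/2\rceil$ and define one step of the estimator by
$$
\mathsf T(w_0)=\mathsf b\left(\frac1N\sum_{k=m-N+1}^m\pi(Z_1,\dots,Z_{k-1})\right).
$$
The terms $H_i^2$ in Lemma 4.1 absorb the variance in a martingale argument, which gives the next bound.

**Lemma 4.3.** *For fixed $w_0,v\in\mathcal W$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
F(\mathsf T(w_0))-F(v)\le\frac{2D(w_0,v)^2}{R}+\frac{48R\big(d+\log(2/\delta)\big)}m .
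$$

Lemmas 4.2 and 4.3 are proved in the Appendix.

We now define $\widetilde w$. Let $R=8K$ and $J=\lfloor\log_2n\rfloor$. Take disjoint blocks of the sample with sizes
$$
m_j=\lfloor n2^{-j}\rfloor\ge n2^{-j-1},\qquad j=1,\dots,J.
$$
Start from any fixed $w_{J+1}\in\mathcal W$. For $j=J,\dots,1$, compute $w_j=\mathsf T(w_{j+1})$ on block $j$. Return $\widetilde w=w_1$.

The center $w_{j+1}$ is independent of block $j$. Apply Lemma 4.3 conditionally on it, with $v=w^*$ and failure probability $\delta2^{-j}$. By (3) and a union bound, with probability at least $1-\delta$, all $j$ satisfy
$$
\mathcal E(w_j)\le\frac{\mathcal E(w_{j+1})+\beta}4+\frac{384K\,2^{j+1}}n\Big(d+\log\frac{2^{j+1}}\delta\Big).
$$
Iterating this inequality gives
$$
\mathcal E(\widetilde w)\le4^{-J}B+\frac\beta3+\frac{3072K}n\sum_{j\ge1}2^{-j}\Big(d+\log\frac1\delta+(j+1)\log2\Big).
$$
Since $4^{-J}B\le4K/n^2$ and $d\ge1$, the theorem follows. ∎

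## 5. Proof of Lemma 4.1

Write $u_i(w)=f(w,z_i)-f(w_0,z_i)\in[-B,B]$ and $u=(u_1,\dots,u_k)$. We first pass to the dual of (5). For $t\in[0,1]^k$, let
$$
L(w,t)=\rho(w)+\langle t,u(w)-c\rangle,\qquad\psi(t)=\min_{w\in\mathcal W}L(w,t),
$$
so that $\Phi(w)=\max_tL(w,t)$. By (U), the minimum is attained at a unique point $w(t)$. By compactness, $w(t)$ is continuous in $t$.

Let $t^*$ maximize $\psi$ on the cube. From $\psi(t^*)\le L(w(t),t^*)$ we obtain
$$
\langle u(w(t))-c,\ t-t^*\rangle\le\psi(t)-\psi(t^*)\le0\quad\text{for all }t\in[0,1]^k. \tag{6}
$$
Apply (6) at $t^*+\varepsilon(t-t^*)$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. This shows that $t^*$ maximizes $L(w(t^*),\cdot)$. Therefore, for every $w$,
$$
\Phi(w(t^*))=L(w(t^*),t^*)\le L(w,t^*)\le\Phi(w).
$$
Hence $\widehat w=w(t^*)$, and
$$
t_i^*\big(u_i(\widehat w)-c_i\big)=\big(u_i(\widehat w)-c_i\big)_+\quad\text{for every }i. \tag{7}
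$$

Call $i$ *fractional* if $0<t_i^*<1$. The next lemma is the only place where the dimension is used.

**Lemma 5.1.** *For Lebesgue-almost every $c\in\mathbb R^k$, the maximizer $t^*$ is unique and at most $d$ indices are fractional.*

We prove it in Section 5.1. For each $i$, let $\Phi^{(i)}$ be the objective (5) without its $i$-th summand. For $\tau\in[0,1]$, let $w^{(i)}_\tau$ be the unique minimizer of $\Phi^{(i)}+\tau u_i$. Adding the optimality inequalities for two values of $\tau$ shows that $u_i(w^{(i)}_\tau)$ is non-increasing in $\tau$. Put
$$
a_i=u_i(w^{(i)}_0),\qquad b_i=u_i(w^{(i)}_1).
$$
These two numbers do not depend on $c_i$, and $w_0^{(i)}$ has law $\pi^{(i)}$.

We have $\Phi^{(i)}(w)+t_i^*(u_i(w)-c_i)\ge L(w,t^*)$ for all $w$. By (7), equality holds at $\widehat w$, which minimizes the right-hand side. Thus $\widehat w=w^{(i)}_{t_i^*}$. Together with (7), this gives
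$$
b_i\le u_i(\widehat w)\le a_i,\qquad t_i^*=0\ \Rightarrow\ c_i\ge a_i,\qquad t_i^*=1\ \Rightarrow\ c_i\le b_i. \tag{8}
$$
In particular, $i$ is fractional whenever $b_i<c_i<a_i$. Given the other thresholds, this event has probability $(a_i-b_i)/(2R)$. Lemma 5.1 now yields the stability bound
$$
\mathbb E\sum_{i=1}^k(a_i-b_i)=2R\sum_{i=1}^k\mathbb P(b_i<c_i<a_i)\le2Rd. \tag{9}
$$

It remains to compare with $v$. Let
$$
h_i=a_i-u_i(v)=f(w^{(i)}_0,z_i)-f(v,z_i).
$$
Then $|h_i|\le B$, $\mathbb Eh_i=H_i$ and $a_i=h_i-g_i$. The inequality $L(\widehat w,t^*)\le L(v,t^*)$ and the bounds on $\rho$ give $\sum_it_i^*(u_i(\widehat w)-u_i(v))\le B$. By (8), it follows that
$$
\sum_{i=1}^kt_i^*h_i\le B+\sum_{i=1}^k(a_i-b_i).
$$
Almost surely $c_i\ne a_i$ for all $i$. By (8), we then have $t_i^*=\mathbf 1\{c_i<a_i\}$ for every non-fractional $i$. Using Lemma 5.1 again,
$$
\sum_{i=1}^k\mathbf 1\{c_i<a_i\}\,h_i\le B(d+1)+\sum_{i=1}^k(a_i-b_i)\quad\text{almost surely.}
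$$
Neither $a_i$ nor $h_i$ depends on $c_i$, so the $i$-th term on the left has expectation $\mathbb E[h_i(R+a_i)]/(2R)$. By (9) and $R\ge4B$,
$$
\mathbb E\sum_{i=1}^k\Big(h_i+\frac{a_ih_i}R\Big)\le2B(d+1)+4Rd\le5Rd .
$$
Finally, $a_ih_i=h_i^2-g_ih_i\ge(h_i^2-g_i^2)/2$ and $\mathbb Eh_i^2\ge H_i^2$. This proves the lemma. ∎

### 5.1. Proof of Lemma 5.1

As a function of $c$, the value $\max_t\psi(t)$ is finite and convex, and $-t^*$ is a subgradient for every maximizer $t^*$. A finite convex function is differentiable almost everywhere. Hence $t^*$ is unique for almost every $c$. Fix such a $c$.

Suppose that $I$ is a set of $d+1$ fractional indices. Regard $\mathbb R^I$ as a coordinate subspace of $\mathbb R^k$, and choose $r>0$ so that $t^*+y\in[0,1]^k$ for all $y$ in the ball $\mathcal B=\{y\in\mathbb R^I:\|y\|\le r\}$. Define
$$
G:\mathcal W\to\mathbb R^I,\qquad G(w)=\big(u_i(w)-c_i\big)_{i\in I}.
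$$
By (6), the uniqueness of $t^*$ and the compactness of the sphere, there is $\varepsilon>0$ such that
$$
\langle G(w(t^*+y)),\ y\rangle\le-\varepsilon r\quad\text{whenever }y\in\mathbb R^I,\ \|y\|=r. \tag{10}
$$

We approximate $G$ by a map without zeros. This is the classical argument on unstable values (Hurewicz and Wallman, 1941, Chapter VI). Since the dimension is at most $d$, there is a finite cover by non-empty open sets $U_j$ such that no point lies in more than $d+1$ of them and each $G(U_j)$ has diameter less than $\varepsilon/2$. Choose $p_j\in\mathbb R^I$ within $\varepsilon/2$ of a point of $G(U_j)$, so that any $d+1$ or fewer of the vectors $p_j$ are linearly independent. A generic choice works because $|I|=d+1$.

Let $(\zeta_j)$ be a partition of unity subordinate to the cover, and put $\widetilde G=\sum_j\zeta_jp_j$. Then $\|\widetilde G-G\|<\varepsilon$ everywhere. Each value of $\widetilde G$ is a convex combination of linearly independent vectors, so $\widetilde G$ never vanishes.

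The map
$$
y\ \mapsto\ r\,\frac{\widetilde G(w(t^*+y))}{\|\widetilde G(w(t^*+y))\|}
$$
is therefore continuous from $\mathcal B$ to itself. By Brouwer's theorem it has a fixed point $y$. At this point $\|y\|=r$ and $\langle\widetilde G(w(t^*+y)),y\rangle>0$. But (10) and $\|\widetilde G-G\|<\varepsilon$ make the same inner product negative, a contradiction. ∎

## 6. Proofs of Theorem 3.5 and Corollary 3.6

The lower bounds use neither Assumption 3.1 nor the dimension. Fix $\delta\in(0,1/8]$, and write $x=\log(1/\delta)/n$ and $r=\mathcal R_n(\delta)$. Markov's inequality gives $\mathcal R_n(1/8)\le8\mathcal R_n$.

**Lemma 6.1.** *Let $s:\mathsf Z\to[-\frac12,\frac12]$ be measurable with $Ps=0$. For $|\tau|\le1$, put $P_\tau=(1+\tau s)P$ and $\varphi(\tau)=\min_wP_\tau f(w,Z)$. Then*
$$
2\varphi(0)-\varphi(1)-\varphi(-1)\le\Big(4+\frac{128\,Ps^2}x\Big)r .
$$

*Proof.* Let $k=1+\lfloor\sqrt{32Ps^2/x}\rfloor$. For an integer $j$ with $|j|<k$, put $Q_\pm=P_{(j\pm1)/k}$ and
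$$
\Delta_j=2\varphi\Big(\frac jk\Big)-\varphi\Big(\frac{j-1}k\Big)-\varphi\Big(\frac{j+1}k\Big).
$$
The excess risks of any $w$ under $Q_-$ and $Q_+$ add up to at least $\Delta_j$. Also,
$$
\mathrm{KL}(Q_-\|Q_+)\le\chi^2(Q_-\|Q_+)\le8Ps^2/k^2\le x/4 .
$$
By the Bretagnolle–Huber inequality (Tsybakov, 2009, Section 2.4), the two error probabilities of any test based on $n$ observations add up to at least
$$
\tfrac12e^{-n\,\mathrm{KL}(Q_-\|Q_+)}\ge\tfrac12\delta^{1/4}>2\delta.
$$
If $\Delta_j>2r$, some estimator has excess risk below $\Delta_j/2$ with probability at least $1-\delta$ under each of $Q_\pm$. It gives a test with both errors at most $\delta$, which is impossible. So $\Delta_j\le2r$. Summation by parts gives
$$
2\varphi(0)-\varphi(1)-\varphi(-1)=\sum_{|j|<k}(k-|j|)\Delta_j\le2k^2r,
$$
and $k^2\le2+64Ps^2/x$. ∎

Now fix $P$, a minimizer $w^*$ and a point $w$. Let $h=f(w,\cdot)-f(w^*,\cdot)$, and let $\sigma^2$ be its variance under $P$. Apply Lemma 6.1 with
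$$
s=\theta(h-Ph),\qquad 1/\theta=\max\{4B,\ 256r/x\}.
$$
We have $\varphi(1)\le P_1f(w^*,Z)$ and
$$
\varphi(-1)\le P_{-1}f(w,Z)=P_{-1}f(w^*,Z)+\mathcal E(w)-\theta\sigma^2 .
$$
Therefore
$$
\theta\sigma^2-\mathcal E(w)\le4r+128\theta^2\sigma^2r/x\le4r+\theta\sigma^2/2 .
$$
Since $D(w,w^*)^2\le\sigma^2+B\mathcal E(w)$, we obtain $D(w,w^*)^2\le(2/\theta+B)(\mathcal E(w)+4r)$. As $P$, $w^*$ and $w$ were arbitrary,
$$
\beta\Big(9B+\frac{512r}x\Big)\le4r,\qquad\text{and so}\qquad\Psi(x)\le516\,r+9Bx. \tag{11}
$$

*Proof of Theorem 3.5(i).* If Assumption 3.1 fails, Proposition 3.2(b) provides a distribution with two minimizers at distance $D_0>0$. Then $\beta(K)\ge D_0^2/K$ for all $K$, so $\Psi(x)\ge2D_0\sqrt x$. Taking $\delta=1/8$ in (11) gives $D_0/\sqrt n\lesssim\mathcal R_n+B/n$. ∎

*Proof of Theorem 3.5(ii).* The lower bounds follow from (11), with $\delta=1/8$ for the bound in expectation. For the upper bounds, every $P$ satisfies (3) with $\beta=\beta(K)$. Apply Theorem 3.4, integrate its tail bound to control the expectation, and optimize over $K$. The additive terms are absorbed because $Bx\le\Psi(x)$.

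Suppose now that the functions $f(\cdot,z)$ have no common minimizer. By compactness, finitely many of them already have none. On the simplex of distributions supported on the corresponding points, $P\mapsto\min_wPf(w,Z)$ is continuous and concave. Its value at the center exceeds the average of its values at the vertices, so it is not affine. Hence it fails to be affine on some segment in the relative interior of the simplex, and therefore on arbitrarily short pieces of that segment.

A short enough piece has the form $(P_\tau)_{|\tau|\le1}$ of Lemma 6.1, with $2\varphi(0)-\varphi(1)-\varphi(-1)>0$. That lemma, with $\delta=1/8$, gives $\mathcal R_n\ge c_0/n$ for some $c_0>0$ and all $n$. Thus
$$
\Psi(1/n)\lesssim(1+B/c_0)\,\mathcal R_n,\qquad\mathcal R_n\lesssim d\,\Psi(1/n).
$$
This proves the last assertion. ∎

*Proof of Corollary 3.6.* Assume (a), and take $\delta=1/8$ in (11). Along a subsequence, $r/x$ stays bounded and $r\to0$. Since $\beta$ is non-increasing, $\beta(K)=0$ for some finite $K\ge B$. Proposition 3.3 gives (b).

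Under (b), Proposition 3.2(a) gives Assumption 3.1. By Proposition 3.3, Theorem 3.4 applies with $K=4/\alpha+2B$ and $\beta=0$, which gives (c). Integrating the tail bound in (c) gives (a). ∎

## 7. Conclusion

For identifiable problems with bounded continuous losses, a proper learner can beat $n^{-1/2}$ only when the loss class has midpoints. When it does, finite topological dimension is enough to make the two-point lower bound sharp in $n$. Exp-concavity corresponds exactly to the rate $1/n$.

Several questions remain open. The bounds in expectation differ by a factor of up to $d$, and a formula with universal constants would need a finer quantity than $\Psi$. The estimator takes $K$ as an input and averages over the thresholds exactly; we make no claim about its computational cost. Boundedness is used in (9), where the thresholds must cover the range of the loss. Finally, our lower bounds concern proper learners only. Improper learners can attain fast rates without midpoints in the reference set, sometimes with an unavoidable logarithmic factor (Rakhlin et al., 2017), and we do not characterize their rates.

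## Appendix A. Proofs of auxiliary results

Both propositions use the following minimax statement.

**Lemma A.1.** *Assume condition (b) of Proposition 3.2. Let $y:\mathsf Z\to\mathbb R$ satisfy $\min_wPf(w,Z)\le Py(Z)$ for every finitely supported $P$. Then some $\bar v\in\mathcal W$ satisfies $f(\bar v,z)\le y(z)$ for all $z$.*

*Proof.* Fix distinct $z_1,\dots,z_m$ and $\varepsilon>0$. For $p\in\mathbb R^m$, let
$$
\varphi(p)=\min_{w\in\mathcal W}\sum_{i=1}^mp_i\big(f(w,z_i)-y(z_i)\big).
$$
This function is non-positive on the probability simplex. Let $p$ maximize $\varphi(p)+\varepsilon\sum_i\log p_i$ over the simplex, and let $w$ attain the minimum defining $\varphi(p)$.

All $p_i$ are positive, so by condition (b) all such minimizers have the same losses at $z_1,\dots,z_m$. By Danskin's theorem, $\varphi$ is then differentiable at $p$, with partial derivatives $f(w,z_i)-y(z_i)$. The Lagrange condition gives a number $\mu$ such that
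$$
f(w,z_i)-y(z_i)+\varepsilon/p_i=\mu\quad\text{for all }i.
$$
Multiplying by $p_i$ and summing, we get $\mu=\varphi(p)+m\varepsilon\le m\varepsilon$. Hence $f(w,z_i)\le y(z_i)+m\varepsilon$ for all $i$.

Let $\varepsilon\to0$ and take a limit point of $w$. This shows that the closed sets $\{w:f(w,z)\le y(z)\}$, $z\in\mathsf Z$, have the finite intersection property. By compactness they have a common point. ∎

### A.1. Proof of Proposition 3.2

Case (b) reduces to case (a) by Lemma A.1 with $y=(f(v,\cdot)+f(v',\cdot))/2$.

In case (a), use the separability of $C(\mathcal W)$ to choose $z_1,z_2,\dots$ such that the functions $f(\cdot,z_k)$ are dense in $\{f(\cdot,z):z\in\mathsf Z\}$. The function
$$
\rho(w)=\sum_{k\ge1}2^{-k}f(w,z_k)^2
$$
is continuous. If $v\ne v'$, identifiability and density give an index $k$ with $f(v,z_k)\ne f(v',z_k)$. The square is increasing and strictly convex on $[0,B]$. Therefore any $\bar v$ satisfying (1) also satisfies $\rho(\bar v)<(\rho(v)+\rho(v'))/2$. ∎

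### A.2. Proof of Proposition 3.3

Let $h=f(w,\cdot)-f(w^*,\cdot)$. Applied to $w$ and $w^*$, inequality (2) reads
$$
f(\bar v,\cdot)-f(w^*,\cdot)\le\frac h2-\frac1\alpha\log\cosh\frac{\alpha h}2 .
$$
The left-hand side has non-negative mean. From $\tanh t\ge t/(1+t)$ for $t\ge0$, we get $\log\cosh t\ge t^2/(2+2|t|)$ for all real $t$. Since $|h|\le B$, it follows that $Ph^2\le(4/\alpha+2B)Ph$. This is the first claim.

Conversely, let $\beta(K)=0$ and $\alpha=1/K\le1/B$. Then condition (b) of Proposition 3.2 holds. Since $e^t\le1+t+t^2$ for $|t|\le1$, every $P$ and $w$ satisfy
$$
Pe^{-\alpha h}\le1-\alpha Ph+\alpha^2Ph^2\le1 .
$$
Given $v,v'$, define $y$ by $e^{-\alpha y}=(e^{-\alpha f(v,\cdot)}+e^{-\alpha f(v',\cdot)})/2$. Averaging the last inequality over $w\in\{v,v'\}$ gives $Pe^{-\alpha(y-f(w^*,\cdot))}\le1$. By Jensen's inequality, $Py\ge F(w^*)$. Lemma A.1 now provides a point satisfying (2). ∎

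### A.3. Proof of Lemma 4.2

Let $\mathcal M$ be the compact metrizable space of probability measures on $\mathcal W$, with the weak topology. The set
$$
\Gamma=\Big\{(\pi,v)\in\mathcal M\times\mathcal W:\ f(v,z)\le\int f(w,z)\,\pi(\mathrm dw)\ \text{ for all }z\Big\}
$$
is closed, hence compact. By repeated use of (1), its projection on $\mathcal M$ contains every uniform measure on $2^j$ points, with repetitions allowed. These measures are dense and the projection is closed, so it equals $\mathcal M$.

A closed subset of a product of compact metric spaces with non-empty sections has a Borel selection, by the Kuratowski–Ryll-Nardzewski theorem. Take $\mathsf b$ to be such a selection. ∎

### A.4. Proof of Lemma 4.3

All sums over $k$ below run from $m-N+1$ to $m$. Since $m-N+1\ge N$, we have $\sum_k1/k\le1$. Define
$$
X_k=\int f(w,Z_k)\,\pi(Z_1,\dots,Z_{k-1})(\mathrm dw)-f(v,Z_k),\qquad G_k=f(w_0,Z_k)-f(v,Z_k),
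$$
$$
Y_k=X_k+\frac{X_k^2}{4R}-\frac{G_k^2}R,\qquad\theta=\frac1{12R}.
$$
From $|X_k|,|G_k|\le B\le R/4$ we get $\theta|Y_k|\le1$ and $Y_k^2\le3X_k^2+G_k^2$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ then gives
$$
e^{\theta Y_k}\le1+\theta\Big(X_k+\frac{X_k^2-G_k^2}{2R}\Big),
\qquad
e^{-\theta Y_k}\le1+\theta\Big(-X_k+\frac{2G_k^2}R\Big). \tag{12}
$$

*Backward step.* Permuting $Z_1,\dots,Z_k$ changes neither the law of the sample nor the values of $Y_{k+1},\dots,Y_m$. In $\mathbb E\exp(\theta(Y_k+\dots+Y_m))$ we may therefore replace $e^{\theta Y_k}$ by its average over the $k$ choices of the observation placed in position $k$. By (12) and Lemma 4.1, this average is at most $\exp(5\theta Rd/k)$.

Removing the terms one at a time, starting from the smallest $k$, we obtain $\mathbb E\exp(\theta\sum_kY_k)\le e^{5\theta Rd}$. By Markov's inequality, with probability at least $1-\delta/2$,
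$$
\sum_kY_k\le5Rd+12R\log(2/\delta). \tag{13}
$$

*Forward step.* Let $\overline X_k=\mathbb E[X_k\mid Z_1,\dots,Z_{k-1}]$ and $V=D(w_0,v)^2$. By (12),
$$
\mathbb E\big[e^{-\theta Y_k}\mid Z_1,\dots,Z_{k-1}\big]\le\exp\big(\theta(-\overline X_k+2V/R)\big).
$$
Hence $\mathbb E\exp\big(\theta\sum_k(\overline X_k-2V/R-Y_k)\big)\le1$. With probability at least $1-\delta/2$,
$$
\sum_k\overline X_k\le\frac{2NV}R+\sum_kY_k+12R\log(2/\delta). \tag{14}
$$

By Lemma 4.2, $F(\mathsf T(w_0))-F(v)\le N^{-1}\sum_k\overline X_k$. Combining (13) and (14), and using $N\ge m/2$, we conclude that with probability at least $1-\delta$,
$$
F(\mathsf T(w_0))-F(v)\le\frac{2V}R+\frac{2R\big(5d+24\log(2/\delta)\big)}m .
$$
This implies the stated bound. ∎
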